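# Reversible Subsets of Regular Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite sample of a language $L$ is called $k$-safe if the smallest $k$-reversible language containing it, which is the guess of Angluin's inference algorithm, is a subset of $L$. For every infinite regular language $L$ and every $k\ge0$, the exponential growth rate of the largest $k$-safe samples is determined, as is the supremum of the entropies of the $k$-reversible subsets of $L$. Each is the value of a finite optimization problem that balances a forward against a backward conditional entropy. At most half the entropy of $L$ is lost, and this is best possible for each $k$. For $k=0$, the languages with no loss are characterized, and the binary strings avoiding one substring $w$ of length $\ell$ are studied. These grow at rate $2-\Theta(2^{-\ell})$. The supremum of the rates of their zero-reversible subsets is exactly $2\cos(\pi/(\ell+2))$ for $w=1^\ell$, is $2-\Theta(\ell^{-2}\log\ell)$ for almost all $w$, and is $2-\Omega(\ell^{-1.94})$ for some $w$.

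Categories and Subject Descriptors: F.1.1 [**Computation by Abstract Devices**]: Models of Computation—*automata*; F.4.3 [**Mathematical Logic and Formal Languages**]: Formal Languages; I.2.6 [**Artificial Intelligence**]: Learning—*induction*

General Terms: Theory

Additional Key Words and Phrases: Reversible languages, overgeneralization, entropy, forbidden substrings

## 1. Introduction

A procedure that learns from positive examples can make one kind of error that no later example contradicts: it can guess strings outside the unknown language. This paper asks how much data such a procedure can absorb before the error is forced.

We study the question for the $k$-reversible languages of Angluin [2]. Her algorithm finds the smallest $k$-reversible language containing a sample, so it never overgeneralizes when the unknown language $L$ is $k$-reversible. Suppose that $L$ is merely regular. Call a sample *$k$-safe* if the guess still lies inside $L$. How many strings of length at most $n$ can a $k$-safe sample contain? How large can a $k$-reversible subset of $L$ be?

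Approximation from the other side is understood. Kobayashi and Yokomori [10] showed that a regular language has a smallest $k$-reversible superset, which can be inferred from positive data. Pin [16] characterized the finite unions of zero-reversible languages. Neither result measures the reversible subsets of a general regular language, and we know of no earlier treatment of that problem.

Our main result, Theorem 7, answers both questions to first order in the exponent, for every infinite regular $L$ and every $k$. A reversible acceptor must distinguish the same strings whether it reads them forward or backward. Each direction therefore gives an entropy bound, as does reading forward to some position and backward from the end to the same position. We show that these bounds are the only obstructions.

The two questions can have different answers, but neither answer is less than half the entropy of $L$. For $k=0$, even very weak constraints are costly. Forbidding one binary substring of length $\ell$ reduces the ordinary growth rate by an exponentially small amount, but reduces the zero-reversible growth rate by at least $1/(2\ell^2)$. A random string costs more to avoid than $1^\ell$, and a suitable pseudorandom string costs more still.

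Section 2 works through an example and Section 3 fixes notation. The main result is proved in Section 4 and applied in Section 5. Section 6 treats a single forbidden substring. Section 7 discusses related results and the sources of our methods, and Section 8 lists what remains open.

## 2. An Informal Example

Let $L$ consist of the binary strings not containing 11. The sample $\{00,01,10\}$ is not 0-safe. The prefixes 0 and 1 have the common completion 0, so the algorithm merges them and then accepts 11. In contrast, $(00+01)^*$ is a zero-reversible subset of $L$, so all its finite subsets are 0-safe. It has $2^{n/2}$ strings of each even length $n$, while $L$ has about $1.618^n$.

The rate $\sqrt2$ cannot be improved. Take a zero-reversible acceptor for a subset of $L$, without useless states. Call a state a *fork* if two transitions leave it and a *join* if two enter it. A fork can be left on 1 and a join can be entered on 1, so no state is both. An accepting path of length $n$ therefore has at most $(n+1)/2$ forks or at most $(n+1)/2$ joins. The path is determined by its choices at forks, read forward, and also by its choices at joins, read backward. Hence there are at most $2\cdot2^{(n+1)/2}$ such paths.

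In general forks can be traded for joins in many ways, and the problem is to find the best trade.

## 3. Basic Definitions and Notation

The alphabet is a finite set $U$, the empty string is $\lambda$, and $T_K(u)=\{v:uv\in K\}$. Logarithms have base 2. Acceptors are finite and may be nondeterministic. An acceptor is *stripped* if every state lies on an accepting path.

An acceptor is *zero-reversible* if it has at most one initial and one final state, and no symbol labels two transitions leaving the same state or two entering the same state. A regular language $K$ is *$k$-reversible* if $u_1vw,u_2vw\in K$ and $|v|=k$ imply $T_K(u_1v)=T_K(u_2v)$. We use the following facts from [2]. The zero-reversible languages are those with zero-reversible acceptors. The $k$-reversible languages are $(k+1)$-reversible and are closed under intersection. Every finite set has a smallest $k$-reversible superset.

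Thus a finite set is *$k$-safe* for $L$ if and only if it lies in some $k$-reversible subset of $L$. Let $s_k(L,n)$ be the largest size of a $k$-safe set of strings of length at most $n$. For nonempty $L$, define

$$
\begin{aligned}
h(L)&=\limsup_n \tfrac1n\log|\{w\in L:|w|\le n\}|,\\
\sigma_k(L)&=\limsup_n\tfrac1n\log s_k(L,n),\\
\rho_k(L)&=\sup\{h(K):K\subseteq L\text{ is nonempty and $k$-reversible}\}.
\end{aligned}
$$

We call $h(L)$ the *entropy* and $2^{h(L)}$ the *growth rate* of $L$.

We use some standard consequences of Perron–Frobenius theory. The spectral radius $\Lambda$ of a directed graph is that of its adjacency matrix, and any positive eigenvector has eigenvalue $\Lambda$. If the graph has a cycle, the closed paths at some vertex have growth rate $\Lambda$. A stripped deterministic acceptor for an infinite language $K$ has $\Lambda=2^{h(K)}$. The strings of a regular language $L$ have at most $2^{n(h(L)+o(1))}$ distinct substrings of length $n$.

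The usual sliding-window code reduces every $k$ to zero. Let $\#$ be a new symbol. For $k\ge1$, let $\varphi_k(w)$ be the sequence of the $|w|+1$ substrings of length $k+1$ of $\#^kw\#$, regarded as a string over a new alphabet. Let $\varphi_0(w)=w$.

**LEMMA 1.** *A language $K$ is $k$-reversible if and only if $\varphi_k(K)$ is zero-reversible. Consequently $\rho_k(L)=\rho_0(\varphi_k(L))$, and $s_k(L,n)=s_0(\varphi_k(L),n+1)$ for $k\ge1$.*

PROOF. Let $k\ge1$. The map $\varphi_k$ is injective, and it and its inverse preserve regularity. No coded string is a proper prefix of another, so all strings of $\varphi_k(K)$ have the same quotient $\{\lambda\}$. It remains to consider their proper prefixes.

The first $|x|$ symbols of $\varphi_k(xy)$ depend only on $x$; call them $\psi(x)$. The remaining symbols depend only on $y$ and the last $k$ symbols of $\#^kx$, and they determine both. So for $x_1\ne x_2$, the strings $\psi(x_1),\psi(x_2)$ have a common completion in $\varphi_k(K)$ exactly when $x_1,x_2$ have a common suffix of length $k$ and a common completion in $K$. In that case their quotients in $\varphi_k(K)$ agree exactly when $T_K(x_1)=T_K(x_2)$. □

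Let $L$ have a stripped deterministic acceptor with states $Q$, initial state $q_0$, final states $F$, and partial transition function $\delta$. Form a new acceptor whose states are the nonempty sets $Z\subseteq Q$. A set $Z$ is initial if $q_0\in Z$ and final if $Z\subseteq F$. There is a transition $(Z,a,Z')$ whenever $\delta(q,a)$ is defined and belongs to $Z'$ for every $q\in Z$. Let $V(L)$ be the stripped part of this acceptor. It is a nonminimal version of the universal automaton [12].

**LEMMA 2.** *$V(L)$ accepts $L$. For any stripped acceptor $B$ of a subset of $L$, there is a map from the states of $B$ to those of $V(L)$ that preserves initial states, final states, and labeled transitions.*

PROOF. Along an accepting path of $V(L)$, the current set always contains the current state of the deterministic acceptor. So only strings of $L$ are accepted, and the singleton sets accept them all. Map a state $p$ of $B$ to $\{\delta(q_0,u):u\text{ leads to }p\text{ in }B\}$. Each such $u$ is a prefix of a string of $L$, so the set is defined. The three preservation properties follow from the definitions. □

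The next lemma turns finite reversible sets into infinite ones.

**LEMMA 3.** *Let $p$ be a state on a cycle of a stripped acceptor $W$. There is a constant $c$ with the following property. If $n\ge1$ and $K\subseteq U^n$ is a nonempty zero-reversible set of labels of closed paths at $p$, then $L(W)$ has a zero-reversible subset of entropy $(\log|K|)/(n+c)$.*

PROOF. Let $u$ lead from an initial state to $p$, and $v$ from $p$ to a final state. Let $z$ label a closed path at $p$ and be longer than both. Then $u(zKz)^*v\subseteq L(W)$ has the stated entropy, with $c=2|z|$.

In a stripped zero-reversible acceptor for $K$, no transition enters the initial state or leaves the final state. Join the final state to the initial state by a new path labeled $zz$, with midpoint $o$. The closed paths at $o$ spell $(zKz)^*$.

Write $u=u's$, where $s$ is the longest common suffix of $u$ and $z$. Attach a new path labeled $u'$ that ends $|s|$ steps before $o$, and make its start the only initial state. If $u'\ne\lambda$, its last symbol differs from that of the one transition already entering the point of attachment. Treat $v$ symmetrically after $o$. The resulting acceptor is zero-reversible and accepts $u(zKz)^*v$. □

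## 4. The Growth of Safe Samples

### 4.1 Flows and Schedules

Let $\mu$ assign nonnegative weights to the transitions $(p,a,q)$ of an acceptor. Its *mass* $|\mu|$ is the total weight. An asterisk denotes summation over an argument. Omitting terms of weight zero, define

$$
H^+(\mu)=\sum_{p,a}\mu(p,a,*)\log\frac{\mu(p,*,*)}{\mu(p,a,*)},\qquad
H^-(\mu)=\sum_{a,q}\mu(*,a,q)\log\frac{\mu(*,*,q)}{\mu(*,a,q)}.
$$

For mass 1, these are the entropies of the symbol given the state left and given the state entered. Both are nonnegative, continuous, concave, and homogeneous of degree 1. Hence $H^\pm(\mu+\nu)\ge H^\pm(\mu)+H^\pm(\nu)$.

We call $\mu$ a *flow* if $\mu(p,*,*)=\mu(*,*,p)$ for all $p$, and write $\mu(p)$ for this number. A *component* is a strongly connected component containing a cycle. A *schedule* is a sequence $\mu_1,\dots,\mu_r$ of flows of total mass 1, supported in distinct components $C_1,\dots,C_r$, each reachable from the preceding one. Its *value* is

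$$
\min_{0\le j\le r}\Big(\sum_{i\le j}H^+(\mu_i)+\sum_{i>j}H^-(\mu_i)\Big).
$$

The expression in parentheses is the *$j$th cut*. A schedule with $r=1$ is *simple*, and its value is $\min(H^+(\mu_1),H^-(\mu_1))$. The schedules of an acceptor form finitely many compact polytopes, so the maxima below exist.

### 4.2 The Upper Bound

**LEMMA 4.** *Let $L$ be infinite and regular. Then $V(L)$ has a schedule of value at least $\sigma_0(L)$ and a simple schedule of value at least $\rho_0(L)$.*

PROOF. Take a 0-safe sample of size $s_0(L,n)$ with strings of length at most $n$. Take a stripped zero-reversible acceptor $B$ for a subset of $L$ containing it. By Lemma 2, the path of each sample string in $B$ has an image in $V(L)$. Classify the strings by their length, the strongly connected components their images visit, and the times at which they pass from one to the next. The number of classes is polynomial in $n$. Let $S$ be a largest class, with strings of length $m$.

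Let $X_1\cdots X_m$ be uniform on $S$, let $Y_0,\dots,Y_m$ be the image path, and let $\nu_t$ be the distribution of $(Y_{t-1},X_t,Y_t)$. Since $B$ is zero-reversible, $Y_t$ is a function of $X_1\cdots X_t$ and also a function of $X_{t+1}\cdots X_m$. For any $c$, apply the chain rule forward to the first $c$ symbols and backward to the rest. This gives

$$
\log|S|\le H(X_1\cdots X_c)+H(X_{c+1}\cdots X_m)\le\sum_{t\le c}H^+(\nu_t)+\sum_{t>c}H^-(\nu_t).
$$

Let $C_1,\dots,C_r$ be the components visited, and let $n\mu_i$ be the sum of the $\nu_t$ over the steps inside $C_i$. Only boundedly many steps are omitted. By superadditivity, for every $j$,

$$
\tfrac1n\log s_0(L,n)\le\sum_{i\le j}H^+(\mu_i)+\sum_{i>j}H^-(\mu_i)+o(1).
$$

Each $\mu_i$ satisfies the flow equations to within $1/n$. Pass to a subsequence on which the left side tends to $\sigma_0(L)$, the components are fixed, and the $\mu_i$ converge. The limits are flows of total mass at most 1, and rescaling gives the required schedule. If the total mass is zero, then $\sigma_0(L)=0$ and any schedule will do.

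Now let $K\subseteq L$ be infinite and zero-reversible. In a stripped zero-reversible acceptor for $K$, choose a state whose closed paths have entropy $h(K)$. Apply the same argument to the closed paths of length $n$ at that state. Their images lie in one component, so we obtain a simple schedule of value at least $h(K)$. Finite sets $K$ have entropy zero. Compactness completes the proof. □

### 4.3 The Construction

To attain the bound we replace each state by many copies. A copy will resolve the nondeterminism in both directions.

Let $E$ be the transition set of an acceptor. Call $\alpha,\beta:E\to(0,1]$ *admissible* if

$$
\sum_q\alpha(p,a,q)\le1\ \text{ for all }p,a,\qquad \sum_p\beta(p,a,q)\le1\ \text{ for all }a,q.
$$

Let $\alpha_0$ be the least value of $\alpha$.

**LEMMA 5.** *Let $\alpha,\beta$ be admissible, $g>0$, and $n\ge2$. Let $\Omega$ be a nonempty set of paths $e_1\cdots e_n$ from $p$ to $q$, each satisfying*

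$$
\prod_{t\le j}\alpha(e_t)\prod_{t>j}\beta(e_t)\ge g\qquad(0\le j\le n).\tag{1}
$$

*Then there is a zero-reversible set $K\subseteq U^n$ of labels of paths from $p$ to $q$ with*

$$
|K|\ge\frac{\alpha_0\,g\,|\Omega|}{4n(n+1)^{|E|}}.
$$

PROOF. The *count* of a path is the vector in $\mathbb N^E$ recording how often it uses each transition. Choose $\Omega'\subseteq\Omega$ of size at least $|\Omega|/(n+1)^{|E|}$ whose paths have a common count $c^*$. Let $\Gamma$ be the set of counts of their prefixes. The count $c$ of a path from $p$ determines its last state $q(c)$.

Write $\alpha^c=\prod_e\alpha(e)^{c(e)}$, and similarly for $\beta$. Identify $e$ with its unit vector. For $c\in\Gamma$ put

$$
M(c)=\frac{n}{\alpha_0g}\,\alpha^c\beta^{c^*-c},\qquad J_c=\{1,\dots,\lfloor M(c)\rfloor\}.
$$

Consider the pairs $(c,e)$ such that $e$ leaves $q(c)$ and both $c$ and $c+e$ lie in $\Gamma$. By (1),

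$$
M(c)\alpha(e)=M(c+e)\beta(e)\ge n.
$$

For each pair choose sets $\mathrm{Out}(c,e)\subseteq J_c$ and $\mathrm{In}(c+e,e)\subseteq J_{c+e}$, both of size $\lfloor M(c)\alpha(e)\rfloor$, and a bijection $\theta_{c,e}$ from the first to the second. By admissibility we can arrange that, for each $c$ and each symbol $a$, the sets $\mathrm{Out}(c,e)$ with $e$ labeled $a$ are disjoint, and so are the sets $\mathrm{In}(c,e)$ with $e$ labeled $a$.

Choose independent uniform permutations $\pi_c$ of the sets $J_c$. Form an acceptor with states $(c,i)$, $i\in J_c$, and initial state $(0,1)$. Whenever $\pi_c(i)\in\mathrm{Out}(c,e)$, put a transition with the label of $e$ from $(c,i)$ to $(c+e,\theta_{c,e}(\pi_c(i)))$. By disjointness, the transitions are deterministic in both directions. Every path projects to a path of the original acceptor.

The prefixes of a path in $\Omega'$ have distinct counts, so an attempt to follow it from $(0,1)$ meets a fresh permutation at each step. A step along $e$ from count $c$ succeeds with probability

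$$
\lfloor M(c)\alpha(e)\rfloor/\lfloor M(c)\rfloor\ge(1-1/n)\alpha(e).
$$

Thus the whole path lifts with probability at least $\alpha^{c^*}/4$. Fix permutations for which at least $|\Omega'|\alpha^{c^*}/4$ paths lift. By determinism they have distinct labels. They end in at most $M(c^*)=n\alpha^{c^*}/(\alpha_0g)$ states. Make the most frequent of these the only final state, and let $K$ be the language accepted. □

**LEMMA 6.** *Let $W$ be a stripped acceptor for a subset of $L$, with a schedule of value $v$. Then $\liminf_n\frac1n\log s_0(L,n)\ge v$. If the schedule is simple, then $\rho_0(L)\ge v$.*

PROOF. By continuity we may suppose that $\mu_i$ is positive on every transition inside $C_i$. Fix $0<\varepsilon<1$. For $e=(p,a,q)$ inside $C_i$, put

$$
\alpha(e)=(1-\varepsilon)\frac{\mu_i(e)}{\mu_i(p,a,*)},\qquad
\beta(e)=(1-\varepsilon)\frac{\mu_i(e)}{\mu_i(*,a,q)},\qquad
P(e)=\frac{\mu_i(e)}{\mu_i(p)}.
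$$

On all other transitions put $\alpha=\beta=\varepsilon/|E|$. Then $\alpha,\beta$ are admissible. Let $D_i=-\sum_e\mu_i(e)\log P(e)$. The definitions and the flow equations give

$$
\begin{aligned}
\sum_e\mu_i(e)\log\alpha(e)&=H^+(\mu_i)-D_i+|\mu_i|\log(1-\varepsilon),\\
\sum_e\mu_i(e)\log\beta(e)&=H^-(\mu_i)-D_i+|\mu_i|\log(1-\varepsilon).
\end{aligned}\tag{2}
$$

The probabilities $P(e)$ define an irreducible Markov chain on each $C_i$. Generate an accepting path by running the $i$th chain for $\lfloor n|\mu_i|\rfloor$ steps, for $i=1,\dots,r$. Use fixed shortest paths before, between, and after the runs. The total length is $n+O(1)$.

By the ergodic theorem there is a function $\xi(n)=o(n)$ such that the following holds with probability at least $1/2$. For all $i,e,t$, the first $t$ steps of run $i$ use $e$ within $\xi(n)$ of $t\mu_i(e)/|\mu_i|$ times. Each path with this property has probability $2^{-n\sum D_i+o(n)}$. Hence there is a set $\Omega$ of at least $2^{n\sum D_i-o(n)}$ such paths with a common length and common endpoints.

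For these paths, the logarithm of the product in (1) is, up to $o(n)$, an affine function of $j$ within each run. Its minimum is therefore attained, up to $o(n)$, at an end of a run. By (2) we may take

$$
\log g=n\Big(v-\sum_iD_i+\log(1-\varepsilon)\Big)-o(n).
$$

Lemma 5 gives a finite zero-reversible $K\subseteq L$ with $\log|K|\ge n(v+\log(1-\varepsilon))-o(n)$. This set is 0-safe. Letting $\varepsilon\to0$ proves the first assertion.

For a simple schedule, start and end the random path at a fixed state of $C_1$ instead, and apply Lemma 3 to the resulting set $K$. □

**THEOREM 7.** *Let $L$ be an infinite regular language and $k\ge0$. Then $\frac1n\log s_k(L,n)$ converges, and*

$$
\sigma_k(L)=\max_{\mu_1,\dots,\mu_r}\ \min_{0\le j\le r}\Big(\sum_{i\le j}H^+(\mu_i)+\sum_{i>j}H^-(\mu_i)\Big),
$$

$$
\rho_k(L)=\max_\mu\ \min\big(H^+(\mu),H^-(\mu)\big).
$$

*The first maximum is over the schedules of $V(\varphi_k(L))$. The second is over its flows of mass 1 supported in one component.*

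PROOF. Combine Lemmas 1, 2, 4, and 6. □

Both numbers are thus found by maximizing finitely many explicit concave functions over rational polytopes. In particular they can be computed to any precision.

## 5. The Loss of Entropy

### 5.1 The Largest Possible Loss

*Remark 8.* For a flow $\mu$ and a state $p$ with $\mu(p)>0$, let $I_p$ and $O_p$ be the sets of symbols on transitions of positive weight entering and leaving $p$. Then

$$
H^+(\mu)\le\sum_p\mu(p)\log|O_p|,\qquad H^-(\mu)\le\sum_p\mu(p)\log|I_p|.
$$

In a stripped acceptor, each member of $I_pO_p$ occurs in an accepted string. Also, averaging the first and last cuts bounds the value of any schedule by $\frac12\sum_i(H^+(\mu_i)+H^-(\mu_i))$.

**THEOREM 9.** *For every infinite regular $L$ and every $k\ge0$,*

$$
\tfrac12h(L)\le\rho_k(L)\le\sigma_k(L)\le h(L).
$$

*For each $k$ there is a regular language over at most four symbols with $\sigma_k(L)=\frac12h(L)>0$.*

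PROOF. The last two inequalities are immediate. For the first, take a stripped deterministic acceptor for $L$ and a state whose closed paths have entropy $h(L)$. Let $S_n$ be the set of labels of those of length $n$, and put $K=\{xx:x\in S_n\}$. If $u_1y,u_2y\in K$ and $u_1\ne u_2$, then $|y|<n$, so $T_K(u_1)=\{y\}=T_K(u_2)$. Thus $K$ is zero-reversible, and Lemma 3 gives $\rho_k(L)\ge\rho_0(L)\ge h(L)/2$.

Now let $L$ consist of the strings $x_1d^kx_2d^k\cdots x_md^k$ with $x_i\in\{a,b,c\}$ and $x_i\ne x_{i+1}$. Then $h(L)=1/(k+1)$. Consider a flow in $V(\varphi_k(L))$. Symbols containing $\#$ lie on no cycle and so have weight zero. The symbols of $I_p$ overlap those of $O_p$ in a common string of length $k$.

If this string is not $d^k$, then $|I_p|=|O_p|=1$. If it is $d^k$, the symbols have the forms $xd^k$ and $d^ky$ with $x\ne y$, so $|I_p||O_p|\le2$. Along any cycle the second case occurs once in every $k+1$ steps. Since a flow is a nonnegative combination of cycles, Remark 8 gives $\sigma_k(L)\le1/(2k+2)$. □

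*Example 10.* Take as symbols the six edges and four vertices of the complete graph on four vertices. Let $G$ consist of the twelve strings $ev$ with $v$ an endpoint of $e$, and let $L=G^*$. Then $h(L)=\frac12\log12\approx1.792$.

In a flow of mass 1, half the mass is at states entered on vertices and left on edges. The other half is at states with $|I_p|=1$, $|O_p|=2$ or with $|I_p|\le3$, $|O_p|=1$. If the former account for a fraction $x$ of that half, then

$$
H^+\le\tfrac12(\log6+x),\qquad H^-\le\tfrac12(\log12-x\log3).\tag{3}
$$

Both bounds are attained in an acceptor that reads $ev$ from a base state and back, passing either through a state named $e$ or through a state named $v$. Weight the twelve strings equally and give the first route a share $x$. With $\theta=\log3/\log6$, (3) gives

$$
\theta H^++(1-\theta)H^-\le\kappa,\qquad \kappa=\tfrac12\Big(\log6+\frac1{\log6}\Big)\approx1.486.
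$$

The choice $x=1/\log6$ makes $H^+=H^-=\kappa$. Hence $\rho_0(L)=\sigma_0(L)=\kappa$.

Let $L'$ be a copy of the reverse of $L$ over a disjoint alphabet. It satisfies (3) with $H^+$ and $H^-$ exchanged. In an acceptor for $LL'$ or $L'L$, each useful component uses only one of the two alphabets, so both languages have $\rho_0=\kappa$. However,

$$
\sigma_0(LL')=\kappa,\qquad \sigma_0(L'L)=\tfrac14\log72\approx1.542.
$$

For the first equality, average the first cut, the cut between the alphabets, and the last cut with weights $1-\theta$, $2\theta-1$, $1-\theta$. For the second, give each factor mass $1/2$ and take $x=0$; Remark 8 and (3) show that this is optimal. Thus safe samples can grow exponentially faster than any fixed reversible subset, and their growth can depend on the order of a concatenation. □

### 5.2 Languages with No Loss

We use Parry's theorem [15]. A stationary Markov chain on the edges of a strongly connected graph of spectral radius $\Lambda$ has entropy at most $\log\Lambda$. Equality requires that an edge from $p$ to $q$ be taken with probability $x(q)/(\Lambda x(p))$, where $x$ is the positive eigenvector.

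**THEOREM 11.** *For an infinite regular language $L$, the following are equivalent:*

(a) $\sigma_0(L)=h(L)$;

(b) $\rho_0(L)=h(L)$;

(c) *$uKv\subseteq L$ for some strings $u,v$ and some nonempty zero-reversible $K$ with $h(K)=h(L)$.*

PROOF. Write $h=h(L)$. All three statements hold if $h=0$, so assume $h>0$.

Given (c), choose a state of a stripped zero-reversible acceptor for $K$ whose closed paths have entropy $h$. The labels of those of length $n$ form a zero-reversible set. Lemma 3, applied to the acceptor extended by paths for $u$ and $v$, gives (b). By Theorem 9, (b) implies (a).

Assume (a). A flow $\mu$ of mass 1 in $V(L)$ defines a stationary Markov chain with states $Y_0,Y_1,\dots$ and symbols $X_1,X_2,\dots$. Put $F(n)=H(X_1\cdots X_n\mid Y_0)$. The Markov property gives $F(n+m)\ge F(n)+F(m)$. Counting substrings gives $F(n)\le n(h+o(1))$. Together these imply

$$
nH^+(\mu)=nF(1)\le F(n)\le nh.\tag{4}
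$$

By symmetry $H^-(\mu)\le h$ also. The first and last cuts of an optimal schedule now force $H^\pm(\mu_i)=h|\mu_i|$ for all $i$. The support of a flow is a disjoint union of strongly connected graphs, over which $H^\pm$ are additive. So there is a flow $\mu$ of mass 1, with strongly connected support $G$, such that $H^+(\mu)=H^-(\mu)=h$.

For this flow, (4) gives $F(n)=nh$. Therefore

$$
H(X_2\cdots X_{n+1}\mid Y_0,X_1)=nh=H(X_2\cdots X_{n+1}\mid Y_0,X_1,Y_1).
$$

Thus for each transition $(p,a,q)$ of $G$, the law of the symbol sequence from $q$ is obtained from the law from $p$ by conditioning on the first symbol being $a$ and deleting it.

Identify states having the same law. The quotient graph is deterministic and strongly connected, and it carries a Markov chain of entropy $H^+(\mu)=h$. Every label of a path in it has positive probability from some state of $G$, and so occurs in a string of $L$. Its spectral radius is therefore at most $2^h$. Parry's theorem, applied to this chain and to its counterpart in reversed time, gives positive functions $x,y$ such that on every transition $(p,a,q)$ of $G$,

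$$
\frac{\mu(p,a,*)}{\mu(p)}=\frac{x(q)}{2^hx(p)},\qquad
\frac{\mu(*,a,q)}{\mu(q)}=\frac{y(p)}{2^hy(q)}.\tag{5}
$$

Put $N(p)=\mu(p)/(x(p)y(p))$ and $m(p,a,q)=2^h\mu(p,a,q)/(y(p)x(q))$. By (5), $m(p,a,*)=N(p)$ whenever $a$ leaves $p$ in $G$, and $m(*,a,q)=N(q)$ whenever $a$ enters $q$. These homogeneous linear equations have integer coefficients and a positive real solution. Replace $(N,m)$ by a positive integer solution.

Make $N(p)$ copies of each state $p$. The equations allow us to place $m(p,a,q)$ transitions labeled $a$ from copies of $p$ to copies of $q$ so that each copy is left once by every symbol leaving its original, and entered once by every symbol entering its original. The resulting graph is deterministic in both directions. By (5), $x$ lifts to a positive eigenvector with eigenvalue $2^h$.

The closed paths at some state of this graph therefore spell a zero-reversible language $K$ of entropy $h$. They project to closed paths at a state of the stripped acceptor $V(L)$, which gives (c). □

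When (c) fails, there is thus an $\eta>0$ such that, for large $n$, *every* sample of $2^{(h(L)-\eta)n}$ or more strings of length at most $n$ makes the zero-reversible algorithm overgeneralize.

## 6. Forbidding One Substring

In this section $U=\{0,1\}$ and $k=0$. For a string $w$ of length $\ell\ge2$, let $L_w$ be the set of strings not containing $w$, and put

$$
\Delta(w)=2-2^{\rho_0(L_w)}.
$$

A zero-reversible acceptor has transition matrices $P_0,P_1$ that are *partial permutations*, that is, 0–1 matrices with at most one 1 in each row and column. Write $P_u$ for their product along $u$. A stripped acceptor accepts a subset of $L_w$ exactly when $P_w=0$. Conversely, any two partial permutations define a zero-reversible language by their closed paths at a state. Hence $2-\Delta(w)$ is the supremum of the spectral radius of $P_0+P_1$ over partial permutations with $P_w=0$.

### 6.1 A Run of Ones

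**THEOREM 12.** *For $w=1^\ell$,*

$$
2^{\sigma_0(L_w)}=2^{\rho_0(L_w)}=2\cos\frac{\pi}{\ell+2},
$$

*and this rate is attained by an acceptor with $\ell$ states.*

PROOF. Put $\theta=\pi/(\ell+2)$, $\Lambda=2\cos\theta$, and $S_j=\sin j\theta$, so that $S_{j-1}+S_{j+1}=\Lambda S_j$. On the states $0,\dots,\ell-1$, let the symbol 1 take $i$ to $i+1$ for $i<\ell-1$, and let 0 take $i$ to $\ell-1-i$. Then $P_w=0$. Since $S_{\ell+1-i}=S_{i+1}$ and $S_{\ell+2}=0$, the positive vector $(S_{i+2})_i$ has eigenvalue $\Lambda$.

For the upper bound, give each state of $V(L_w)$ a *level*: the greatest $i$ such that a path labeled $1^i$ ends there. Levels lie between 0 and $\ell-1$, and a transition on 1 raises the level. Define probability distributions on symbols by

$$
f(0\mid i)=\frac{S_{i+1}}{\Lambda S_{i+2}},\quad
f(1\mid i)=\frac{S_{i+3}}{\Lambda S_{i+2}},\quad
b(0\mid j)=\frac{S_{j+2}}{\Lambda S_{j+1}},\quad
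b(1\mid j)=\frac{S_j}{\Lambda S_{j+1}}.
$$

Put $g(i)=S_{i+2}/S_{i+1}$. For a transition on $a$ from level $i$ to level $j$, we claim that

$$
f(a\mid i)\,b(a\mid j)\ge\Lambda^{-2}g(j)/g(i).
$$

For $a=0$ this is an equality. For $a=1$ it says that $S_{i+3}/S_{i+1}\ge S_{j+2}/S_j$. This holds because $j\ge i+1$ and $S_{j+2}/S_j=\cos2\theta+\sin2\theta\cot j\theta$ decreases with $j$.

By Gibbs' inequality, $H^+(\mu)+H^-(\mu)$ is at most the $\mu$-weighted sum of $-\log(f(a\mid i)b(a\mid j))$. For a flow the terms in $g$ cancel, leaving at most $2|\mu|\log\Lambda$. Apply Remark 8 and Theorem 7. □

### 6.2 Arbitrary and Random Strings

All norms below are Euclidean norms or the associated operator norms.

**LEMMA 13.** *Let $P_0,P_1$ be real square matrices of norm at most 1 with $P_w=0$, and let $z$ be a vector.*

(a) *If $w=u_1\cdots u_N$, then $\|z\|\le\sum_i\|P_{u_i}z-z\|$.*

(b) *If $A$ is the mean of $P_u$ over a list of strings, then the mean of $\|P_uz-z\|^2$ is at most $2\langle z,(I-A)z\rangle$.*

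PROOF. For (a), use $-z=P_wz-z=\sum_iP_{u_1\cdots u_{i-1}}(P_{u_i}z-z)$. For (b), expand the square and use $\|P_uz\|\le\|z\|$. □

In the lower bounds on $\Delta(w)$ that follow, $P_0,P_1$ are arbitrary partial permutations with $P_w=0$. We write $2-\eta$ for the spectral radius of their sum, and $x$ for a corresponding nonnegative unit eigenvector. Part (b) gives

$$
2^{-j}\sum_{u\in U^j}\|P_ux-x\|^2\le2\big(1-(1-\eta/2)^j\big)\le j\eta.\tag{6}
$$

**THEOREM 14.** *For every $w$ of length $\ell$, $\ 1/(2\ell^2)\le\Delta(w)=O(\ell^{-1}\log\ell)$.*

PROOF. By (6) with $j=1$, each symbol $a$ has $\|P_ax-x\|\le\sqrt{2\eta}$. Lemma 13(a) gives $1\le\ell\sqrt{2\eta}$.

For the upper bound, some string $z$ of length $j=\lceil\log\ell\rceil+1$ does not occur in $w$. For large $\ell$, the zero-reversible language $(zU^{\ell-2j})^*$ has an occurrence of $z$ in every substring of length $\ell$. It therefore avoids $w$, and its entropy is $1-j/(\ell-j)$. □

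The upper bound improves greatly when $w$ has no long repetition.

**LEMMA 15.** *If $D\ge1$, no string of length $D$ occurs twice in $w$, and $\ell\ge4(2D+1)$, then $\Delta(w)=O(D/\ell^2)$.*

PROOF. Put $m=2D+1$ and $R=\lfloor\ell/(2m)\rfloor-1\ge1$. Let $\chi(1)=1$ and $\chi(0)=-1$. Write each substring of $w$ of length $m+1$ as $buvb'$, where $b,b'$ are symbols and $|u|=|v|=D$. Different positions give different strings $u$ and different strings $v$. So there are a permutation $\tau$ of $U^D$ and a map $s:U^D\to\{1,-1\}$ such that, at every position,

$$
\tau(u)=v,\qquad s(u)=\chi(b)\chi(b').
$$

Our acceptor has a clock modulo $m$ and $2^D$ counters with values in $\{-R,\dots,R\}$. The counters are stored at the addresses $U^D$. It reads an arbitrary block $buv$ of length $m$ as follows.

1. On $b$, it adds $\chi(b)$ to the counter at address $0^D$. The transition is undefined if the result is out of range. Call this step a *test*.
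2. On the $t$th symbol of $u$, if that symbol is 1, it moves each counter to the address obtained by complementing bit $t$.
3. As the last part of the transition on the final symbol of $u$, it multiplies the counter at each address $z$ by $s(z)$ and moves it to $\tau(z)$.
4. It treats the symbols of $v$ as in step 2.

For each clock value and symbol, the action on the counters is injective. So $P_0$ and $P_1$ are partial permutations.

Suppose $w$ labels a path, starting anywhere. The path contains at least $\lfloor\ell/m\rfloor\ge2R+2$ tests. Let $b_i$ be the symbol at the $i$th test and $c_i$ the value at address $0^D$ just before it. Between consecutive tests the tested counter travels from $0^D$ to $u$, then to $\tau(u)=v$, and then back to $0^D$. Hence

$$
c_{i+1}=\chi(b_i)\chi(b_{i+1})\big(c_i+\chi(b_i)\big),\qquad\text{so}\qquad \chi(b_{i+1})c_{i+1}=\chi(b_i)c_i+1.
$$

This gives $2R+2$ distinct integers in $[-R,R]$, which is impossible. Thus $P_w=0$.

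Let $\theta=\pi/(2R+2)$. Assign to each state the product of $\cos c\theta$ over its counter values $c$. This product is positive and is unchanged by steps 2–4. Summing over the outcomes of a test multiplies it by $2\cos\theta$, since $\cos((R+1)\theta)=0$. So on the states about to make a test it is an eigenvector of $(P_0+P_1)^m$, with eigenvalue $2^m\cos\theta$. Therefore

$$
\Delta(w)\le2-2(\cos\theta)^{1/m}=O\big(1/(mR^2)\big)=O(D/\ell^2).\qquad\square
$$

**THEOREM 16.** *There are positive constants $c_1,c_2$ such that the proportion of strings $w\in U^\ell$ satisfying*

$$
c_1\frac{\log\ell}{\ell^2}\le\Delta(w)\le c_2\frac{\log\ell}{\ell^2}
$$

*tends to 1 as $\ell\to\infty$.*

PROOF. Choose $w$ uniformly. Substrings of length $D=\lceil3\log\ell\rceil$ at two given positions agree with probability $2^{-D}$, even if they overlap. So Lemma 15 applies with probability at least $1-1/\ell$.

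For the lower bound, put $j=\lfloor\frac12\log\ell\rfloor$. Cut $w$ into $N=\lfloor\ell/j\rfloor$ blocks of length $j$ and fewer than $j$ single symbols. By the Chernoff bound, with probability tending to 1 no string occurs as more than $2N/2^j$ of the blocks. For such $w$, Lemma 13(a), (6), and the Cauchy–Schwarz inequality give

$$
1\le2N\sqrt{j\eta}+j\sqrt{2\eta}.
$$

Hence $\eta\ge(\frac14-o(1))\,j/\ell^2$. □

### 6.3 Strings That Cost More Than Random Ones

Marcus, Spielman, and Srivastava [13] proved that for all $N\ge1$ and $d\ge3$ there is a $d$-regular bipartite multigraph with $N$ vertices on each side whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}$. We take $d=256$, so that $2\sqrt{d-1}/d<1/8$.

Let $f,g$ be vector-valued functions on the two sides, and let $(u,v)$ be a uniformly chosen edge. Applying the eigenvalue bound to each coordinate, and then the Cauchy–Schwarz inequality, gives

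$$
\big|\mathbb E\langle f(u),g(v)\rangle-\langle\mathbb Ef,\mathbb Eg\rangle\big|\le\tfrac18\sqrt{\operatorname{Var}f\operatorname{Var}g},\tag{7}
$$

where $\operatorname{Var}f=\mathbb E\|f\|^2-\|\mathbb Ef\|^2$.

**THEOREM 17.** *There is a constant $c>0$ such that for every $\ell\ge2$ some $w\in U^\ell$ has $\Delta(w)\ge c\,\ell^{-1.94}$.*

PROOF. Let $W_0$ be the list $(0,1)$. Given $W_i$, index both sides of such a graph by its entries, and let $W_{i+1}$ list the strings $uv$ for all edges $(u,v)$. Then $W_r$ has $N=2\cdot256^r$ entries, each of length $2^r$. Let $w$ be their concatenation, so that $\ell=2^rN=2\cdot512^r$.

Multiply $P_0,P_1$ by a scalar slightly less than 1 and adjust $\eta$ accordingly. The scalar will tend to 1 at the end. Let $A_i$ be the mean of $P_u$ over $W_i$. Then $\|A_i\|<1$, and we may define

$$
\gamma_i=\langle x,(I-A_i)^{-1}x\rangle.
$$

We have $\gamma_0=2/\eta$. We show that $\gamma_{i+1}\ge\frac38\gamma_i$.

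Write $A=A_i$ and $\gamma'=\langle x,(I-A^2)^{-1}x\rangle$. We have $2(I-A^2)^{-1}=(I-A)^{-1}+(I+A)^{-1}$. The quadratic form of $(I+A)^{-1}$ is nonnegative because $\|A\|<1$. Hence $\gamma'\ge\gamma_i/2$.

Put $Q(z)=\langle z,(I-A^2)z\rangle$. Then

$$
2Q(z)=2\|z\|^2-2\langle A^{\mathsf T}z,Az\rangle\ge\big(\|z\|^2-\|Az\|^2\big)+\big(\|z\|^2-\|A^{\mathsf T}z\|^2\big).
$$

Both terms on the right are nonnegative. So the functions $u\mapsto P_u^{\mathsf T}y$ and $v\mapsto P_vz$ on $W_i$ have variances at most $2Q(y)$ and $2Q(z)$. By (7), for all $y,z$,

$$
|\langle y,(A_{i+1}-A^2)z\rangle|\le\tfrac18\big(Q(y)+Q(z)\big).\tag{8}
$$

Now take $z=(I-A^2)^{-1}x$ and $y=(I-A_{i+1}^{\mathsf T})^{-1}x$. Then $Q(z)=\gamma'$. By (8) with both arguments equal to $y$,

$$
\gamma_{i+1}=\langle y,(I-A_{i+1})y\rangle\ge\tfrac34Q(y).
$$

Using (8) once more,

$$
\gamma'-\gamma_{i+1}=\langle y,(A^2-A_{i+1})z\rangle\le\tfrac18\gamma'+\tfrac16\gamma_{i+1}.
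$$

This gives $\gamma_{i+1}\ge\frac34\gamma'\ge\frac38\gamma_i$, as claimed.

Finally, take $z=(I-A_r)^{-1}x$. Both parts of Lemma 13, applied to the list $W_r$, give

$$
\gamma_r\le\|z\|\le N\sqrt{2\gamma_r}.
$$

Thus $(3/8)^r\cdot2/\eta\le\gamma_r\le2N^2$. Letting the scalar tend to 1, we obtain $\Delta(w)\ge(3/2)^r/\ell^2$. Since $\log(3/2)/\log512>0.06$, the theorem holds for these lengths.

For any other length, take a prefix of the shortest such $w$ that is long enough. Passing to a prefix cannot decrease $\Delta$, and the lengths differ by a factor of at most 512. □

## 7. Some Comparisons

B. Marcus [14] showed that the entropy of a sofic shift is approached by its subshifts of finite type. There the memory may grow. Here the lookahead is fixed and the number of states may grow, and Theorem 9 shows that additional states need not recover more than half the entropy.

The ordinary growth rate of $L_w$ is $2-\Theta(2^{-\ell})$ for every $w$, by the work of Guibas and Odlyzko [6] and Lind [11]. The structure of $w$ affects only the constant. For zero-reversible subsets, Section 6 exhibits three different orders of magnitude. Haagerup and de la Harpe [7] proved that a contraction $T$ with $T^\ell=0$ has numerical radius at most $\cos(\pi/(\ell+1))$. This implies $\Delta(1^\ell)\ge1-\cos(\pi/(\ell+1))$, which is asymptotically half the exact value in Theorem 12.

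Several tools are borrowed. Lemma 2 is the mapping property of the universal automaton [12]. Grouping paths by counts is the method of types [4]. The use of memory to resolve a forward choice while recording a backward one, in Lemma 5, resembles bits-back coding [5]. The bound $H^+\le h$ is a form of Birch's lower bound for the entropy of a function of a Markov chain [3].

The lists in Theorem 17 come from the generator of Impagliazzo, Nisan, and Wigderson [9], or equivalently from the derandomized squaring of Rozenman and Vadhan [17]. Inequality (8) is a version of the spectral approximation of Ahmadinejad et al. [1], which Hoza, Pyne, and Vadhan [8] applied to permutation branching programs of unbounded width. We track one quadratic form of the inverse and allow a constant factor to be lost at each level. This permits expanders of fixed degree and gives the gain of a power of $\ell$.

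## 8. Conclusions

The amount of a regular language that a reversible guess can safely cover is governed by a forward and a backward entropy. Theorem 7 gives the exact exponent, both for finite samples and for fixed reversible subsets.

Two questions remain open. The acceptor $V(L)$ may be exponentially larger than the canonical acceptor, and we do not know the complexity of approximating $\rho_k$ or $\sigma_k$. Also, the largest value of $\Delta(w)$ over strings of length $\ell$ is located here only between the orders $\ell^{-1.94}$ and $\ell^{-1}\log\ell$.
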